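# Covert Goldreich–Levin Learning in the Presence of a Large Coalition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a learner who queries an unknown function on $\{0,1\}^n$ through several servers, in order to find all its Fourier coefficients of magnitude at least $\tau$. Any $t$ servers may pool the queries they receive and the answers they return. The learner wants every such coalition to see nothing but independent random examples.

The known solution, due to Holmgren and Jawale, makes a number of queries exponential in $t$. We show that this dependence is not inherent. Using *coded queries*, we obtain a perfectly covert algorithm whose running time is polynomial in $n$ and $\min\{t^{O(1/\tau^2)},(2/\tau)^{O(\log t\log\log t)}\}$. It needs no hardness assumption, and it extends to agnostic learning of decision trees and to learning DNF formulas. The algorithm uses many more than $t+1$ servers. We show that linear schemes with too few servers do need exponentially many queries, unless they yield comparably fast algorithms for learning parity with noise.

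## I. Introduction

Membership queries allow a learner to choose the points at which an unknown function is evaluated. The Goldreich–Levin algorithm [2] uses them to find all large Fourier coefficients in polynomial time. It underlies the efficient learners for decision trees [3], [21] and DNF formulas [4] under the uniform distribution.

Chosen queries also help whoever watches them. Suppose a company designs experiments and hires outside laboratories to run them. A laboratory that sees well-designed experiments and their outcomes can repeat the company's analysis. *Covert learning* [5] asks that the observer gain no more than random examples would provide.

The company may therefore divide its experiments among many laboratories, some of which may collude. This is *locally covert learning* [6]. Holmgren and Jawale gave a locally covert Goldreich–Levin algorithm, but its cost is exponential in the size of the coalition. Their work leaves open whether protection against a large coalition must be this expensive.

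### A. Main Contributions

We show that it need not be. For an absolute constant $C$, let
$$\kappa(t,\tau)=\min\left\{t^{C/\tau^2},\ (2/\tau)^{C\log t\log\log t}\right\}.$$
Our algorithm uses at most $\kappa(t,\tau)$ servers and runs in time polynomial in $n$ and $\kappa(t,\tau)$. The view of any $t$ servers consists of exactly independent random examples.

For constant $\tau$, the coalition size that can be handled in polynomial time thus grows from $O(\log n)$ to any polynomial in $n$. For polynomial-size decision trees and DNF formulas, polylogarithmic coalitions are handled in time $n^{O(\log\log n\cdot\log\log\log n)}$.

The main technical ingredient is a binary linear code of quasi-polynomial length in $t$ and $1/\tau$. Any $t$ of its coordinates are independent, and it can be list decoded efficiently from correlation $\tau$.

The algorithm of [6] needs only $t+1$ servers, whereas ours needs many more. We prove that some increase is unavoidable for linear schemes. With $t+1$ servers, or with at most a small multiple of $t/\tau$, they either make exponentially many queries or solve learning parity with noise (LPN). We do not obtain a cost polynomial in $t$ and $1/\tau$ simultaneously.

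### B. Related Work

Our coded queries resemble the coded arms of Cohen and Günlü [1]. They hide a bandit learner's interests, without a key, by playing sums of relevant and dummy arms and then decoding the rewards by linearity. A function with a large Fourier coefficient is a noisy linear function, so their setting suggests an analogous question here. However, subtracting dummies multiplies correlations in our setting, and a different decoder is needed.

Canetti and Karchmer [5] study a single, computationally bounded observer under LPN assumptions. Related work treats undetectable model extraction [8], [9] and quantum data [10]. Unconditional covertness was obtained for juntas with two servers in [7], and for Fourier-sparse functions with any constant number of servers in [6], which is the closest learning result.

Masking with a random codeword is classical [11]. The closest coding result is the raw Reed–Solomon codes of Kopparty, Shaltiel and Silbak [12], which combine polynomial dual distance with list decoding from nearly half errors. Our $t^{O(1/\tau^2)}$ bound uses codes of this kind, and we claim no novelty for them. That bound is exponential at the inverse-polynomial $\tau$ needed for decision trees. Kopparty [13] recently decoded dual-BCH codes from a constant fraction of errors.

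Our quasi-polynomial bound uses a subcode of a low-rate extended BCH code, with the standard soft decoder [14], [15]. What is new, to our knowledge, is the lower bound on its dual distance; see [16] for earlier bounds on duals of BCH codes. The proof uses Petridis's argument for Plünnecke's inequality [17], applied to dimensions as in [18], and iterated as Hatami and de Quehen did for additive bases [19].

## II. Problem Statement

Logarithms are binary unless written $\ln$. For $s,x\in\mathbb F_2^n$, write $\chi_s(x)=(-1)^{\langle s,x\rangle}$.

### A. Learning Heavy Fourier Coefficients

An oracle is a function $f:\mathbb F_2^n\to[-1,1]$. A query $x$ returns a label $y\in\{\pm1\}$ with mean $f(x)$, drawn with fresh randomness. Boolean functions are the special case $|f|\equiv1$. A *random example* is a pair $(x,y)$ with $x$ uniform.

Let $\hat f(s)=\mathbb E_x f(x)\chi_s(x)$, and call $s$ *heavy* if $|\hat f(s)|\ge\tau$. By Parseval's identity, at most $1/\tau^2$ vectors are heavy. The learner must output a list that contains all of them with probability at least $1-\delta$.

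### B. Main Decoding Result

We use the weighted Guruswami–Sudan algorithm [14], [15].

**Fact 1.** *Let $q$ be a power of two, $D\ge1$ an integer, and $M:\mathbb F_q^2\to\mathbb Z_{\ge0}$. Put $N=\sum_{z,\beta}M(z,\beta)(M(z,\beta)+1)$. At most $\sqrt{N/D}$ polynomials $p$ of degree at most $D$ satisfy*
$$\sum_{z\in\mathbb F_q}M(z,p(z))>\sqrt{DN},\tag{1}$$
*and they can all be found in time $\mathrm{poly}(q,D,N)$.*

### C. Main Results for (Non-Covert) Learning

Without a covertness constraint, the heavy coefficients can be found in time $\mathrm{poly}(n,1/\tau,\log(1/\delta))$ [2], [3]. Two facts connect this task to concept learning.

**Fact 2** [3]. *A $\pm1$-valued decision tree $h$ with $B$ leaves has $\sum_s|\hat h(s)|\le B$.*

**Fact 3** [4]. *For every $\pm1$-valued DNF $f$ with $B$ terms and every distribution $\mathcal D$, some $s$ has $|\mathbb E_{\mathcal D}f\chi_s|\ge1/(2B+1)$.*

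## III. Learning in the Presence of a Coalition

Suppose now that the oracle is reached through $k$ servers. A schedule, fixed in advance, says which server handles each query.

**Definition 1 (Covertness Constraint).** A learner is *$t$-covert* if, for every oracle and every set of at most $t$ servers, the query–answer pairs at those servers are distributed as independent random examples.

This is local covertness [6] in a strong form, since the simulator simply outputs its own random examples.

### A. Example: Random Queries

Independent uniform queries are $t$-covert for every $t$. They also forfeit the benefit of choosing queries. For $f=\frac12\chi_s$, the learner faces LPN with noise rate $1/4$.

### B. Example: Subtracting Dummy Queries

To examine a point $v$, the learner can send uniform dummies $x_1,\dots,x_t$ to $t$ servers, and the coded query $v+x_1+\dots+x_t$ to another. Any $t$ of these points are independent and uniform. Such tuples underlie [6]. The product of the $t+1$ answers has mean
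$$\sum_s\hat f(s)^{t+1}\chi_s(v).$$
A coefficient of size $\tau$ therefore shrinks to $\tau^{t+1}$, which explains the exponential cost.

### C. A Lower Bound with Few Servers

Call a learner *linear* if its queries have the form $x_i=v_i+u_iU$. Here $U$ is a uniform binary matrix with $n$ columns, the offsets $v_i$ and row vectors $u_i$ are drawn in advance and independently of $U$, and the rows $u_i$ belonging to any $t$ servers are linearly independent. The processing of the answers is unrestricted. Both examples are linear, and so is our algorithm.

**Lemma 1.** *Let $\tau\le1/2$. Suppose a linear learner makes $Q$ queries, runs in time $T$, and has $\delta\le1/3$. Then either*
$$Q>\frac{1}{3\Pr[\mathrm{Bin}(k,2\tau)>t]},\tag{2}$$
*or there is a $\mathrm{poly}(T)$-time algorithm which, given only random examples of $\chi_s$ with noise rate $1/4$, outputs a list containing $s$ with probability at least $1/3$.*

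The proof is in Appendix A. For $k=t+1$, the bound (2) is $(2\tau)^{-(t+1)}/3$. For $k\le(t+1)/(4e\tau)$, it is at least $2^{t+1}/3$, because $\binom{k}{t+1}(2\tau)^{t+1}\le2^{-(t+1)}$. If LPN is hard, a faster linear scheme must therefore use additional servers.

## IV. A Covert Algorithm with Quasi-Polynomial Cost

**Theorem 1.** *Let $t\ge4$, $\tau\in(0,1]$ and $\delta\in(0,1/2)$. With a suitable code, Algorithm 1 is $t$-covert, uses $k\le\kappa(t,\tau)$ servers, and lists all heavy coefficients with probability at least $1-\delta$. Its queries are non-adaptive, and its running time is $\mathrm{poly}(n,k,\log(1/\delta))$.*

The algorithm works with any code of the following kind.

**Definition 2.** A *query code* consists of finite $\mathbb F_2$-vector spaces $\mathcal H$ (messages) and $\Omega$ (masks), a linear map $\mathrm{Enc}:\mathcal H\times\Omega\to(\mathbb F_2^b)^k$, and a decoder $\mathrm{Dec}$. The decoder maps each $y\in(\{\pm1\}^b)^k$ to at most $\Lambda$ messages, where $1\le\Lambda\le\sqrt{|\mathcal H|}/8$. We require two properties.

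- **Decoding.** Fix $\alpha\in\mathcal H$, let $(\omega,y)$ be random, and put $\xi_{z,i}=y_{z,i}(-1)^{\mathrm{Enc}(\alpha,\omega)_{z,i}}$. If every $\xi_{z,i}$ has mean at least $\tau$, and the $2b$ variables in any two blocks are independent, then $\Pr[\alpha\in\mathrm{Dec}(y)]\ge7/8$.
- **Uniformity.** For fixed $\alpha$ and uniform $\omega$, any $t$ blocks of $\mathrm{Enc}(\alpha,\omega)$ are jointly uniform.

> **Algorithm 1: Covert Goldreich–Levin**
>
> Set $R=\lceil8\ln(n/(\tau^2\delta))\rceil$, and let $L_0$ contain only the empty string.
>
> For $j=1,\dots,n$:
>
> 1. Let the candidates be $L_{j-1}\times\{0,1\}$.
> 2. Repeat $R$ times, with fresh randomness:
>    - Draw uniform $\alpha_1,\dots,\alpha_j\in\mathcal H$ and $\omega_1,\dots,\omega_n\in\Omega$. Set $\alpha_c=0$ for $c>j$.
>    - Send each server $z$ the coded queries $x_{z,i}=(\mathrm{Enc}(\alpha_c,\omega_c)_{z,i})_{c=1}^n$ for $i\le b$. Collect the answers $y$.
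>    - Let $\varphi(\sigma)=\sum_{c\le j}\sigma_c\alpha_c$. If $\varphi$ is injective on the candidates, give one vote to each candidate with $\varphi(\sigma)\in\mathrm{Dec}(y)$.
> 3. Let $L_j$ consist of the candidates with at least $R/2$ votes.
>
> Run the loop a second time with all answers negated. Output the union of the two lists $L_n$.

The search over prefixes follows [3]. Each query is the sum of a vector carrying the messages and a linear combination of random dummy vectors. For every heavy $s$, the answers form a noisy codeword whose message is a hash of a prefix of $s$. The dummies are removed by decoding this whole word, which avoids the loss in Section III-B.

We now define the main code. Put
$$a=\lceil2/\tau\rceil,\quad \ell=\lceil\log(4a^2)\rceil,\quad w=\lceil\log t\rceil,\quad r=\min(\ell,w),\quad m=\lceil r\ln(2w)\rceil.$$
Note that $a\ge2$ and $\ell\ge4$. Let $\mu=\nu\ell+1$, where $\nu$ is the least integer for which $\mu\ge2m(w+\ell)+3\ell$. Let $q=2^\mu$, so that $q\ge2^{5\ell}$.

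View each exponent $0\le e<q$ as a cyclic word of $\mu$ bits. Call it *spaced* if any two of its ones are at cyclic distance at least $\ell$. Let $E$ be the set of spaced exponents that contain $\ell+1$ cyclically consecutive zeros, and let $e^*=\sum_{i=0}^{\nu-1}2^{i\ell}$.

The servers are the points $z\in\mathbb F_q$, and $b=1$. Take $\mathcal H=\mathbb F_q$ and $\Omega=\mathrm{span}_{\mathbb F_q}\{z^e:e\in E\}$, and set
$$\mathrm{Enc}(\alpha,\omega)_z=\mathrm{Tr}\big(\alpha z^{e^*}+\omega(z)\big),\tag{3}$$
where $\mathrm{Tr}(u)=\sum_{i<\mu}u^{2^i}$ is the trace to $\mathbb F_2$.

The proof of Theorem 1 has four stages: decoding, error probability, covertness and cost.

**Lemma 2.** *The code (3) has the decoding property with $\Lambda=2^{\ell+1}$, and its decoder runs in time $\mathrm{poly}(q)$.*

*Proof.* Squaring a monomial function on $\mathbb F_q$ rotates its exponent. Hence (3) is the evaluation of a polynomial $p$ whose exponents are all spaced. A spaced exponent is at most $\frac q2\sum_{i\ge0}2^{-i\ell}$, so
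$$\deg p\le D:=\lfloor(1+\eta)q/2\rfloor,\qquad \eta=\frac1{2^\ell-1}<\frac1{2a^2+3}.$$

The word $e^*$ has a unique longest run of zeros, of length $\ell$. Its $\mu$ rotations are therefore distinct and lie outside the rotation-invariant set $E$. Thus $\alpha$ is the coefficient of $z^{e^*}$ in $p$.

The decoder applies Fact 1 with
$$M(z,\beta)=2a^2+2a\,y_z(-1)^\beta\quad\text{for }\beta\in\{0,1\},$$
and $M=0$ elsewhere. It returns the coefficient of $z^{e^*}$ in each polynomial found. We have $N=2q(4a^4+6a^2)$, and so
$$DN\le(1+\eta)q^2(4a^4+6a^2)<q^2(4a^4+8a^2).$$

By Chebyshev's inequality, the average of the $\xi_z$ is at least $\tau/2\ge1/a$, except with probability at most $4/(q\tau^2)\le a^2/q\le1/8$. In that case,
$$\sum_zM(z,p(z))=2a^2q+2a\sum_z\xi_z\ge q(2a^2+2)>\sqrt{DN},$$
and $p$ is found.

Finally, $D\ge q/2$ gives $\sqrt{N/D}\le5a^2\le\Lambda$, and $64\Lambda^2=2^{2\ell+8}\le q$. ∎

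**Lemma 3.** *With any query code, $|L_j|\le2\Lambda$ always holds, and Algorithm 1 outputs every heavy vector with probability at least $1-\delta$.*

*Proof.* Each repetition casts at most $\Lambda$ votes, so $|L_j|\le2\Lambda$. There are consequently at most $4\Lambda$ candidates at each stage.

Fix $s$ with $\hat f(s)\ge\tau$. Condition on the stages before $j$, and suppose that the prefix of $s$ has survived them. In one repetition, two distinct candidates collide under $\varphi$ with probability $1/|\mathcal H|$. Thus $\varphi$ fails to be injective with probability at most $8\Lambda^2/|\mathcal H|\le1/8$.

Now condition also on the $\alpha_c$. By linearity,
$$\langle s,x_{z,i}\rangle=\mathrm{Enc}\Big(\varphi(s_1,\dots,s_j),\ \sum_cs_c\omega_c\Big)_{z,i}.$$
By uniformity and the independence of the masks, the queries at any two servers are independent and uniform. The variables $\xi_{z,i}=y_{z,i}\chi_s(x_{z,i})$ at those servers are therefore independent, with mean $\hat f(s)$. The decoding property shows that $\varphi(s_1,\dots,s_j)\in\mathrm{Dec}(y)$ with probability at least $7/8$.

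The prefix thus receives a vote with probability at least $3/4$, independently in each repetition. By Hoeffding's inequality, it is discarded with probability at most $e^{-R/8}$. The second run treats $\hat f(s)\le-\tau$ in the same way. A union bound over $n$ stages and at most $1/\tau^2$ heavy vectors completes the proof. ∎

Covertness is the main difficulty. Spacing keeps the degree near $q/2$, as the decoder requires, but it removes most of the monomials that would be used to interpolate $t$ values. We recover them through the growth of products of subspaces.

For a finite nonempty set $P$ and subspaces $A,V\subseteq\mathbb F_q^P$, let $AV$ denote the span of all pointwise products. Define
$$\lambda(A)=\min_{\emptyset\ne S\subseteq P}\frac{\dim(A|_S)}{|S|}.$$

**Lemma 4.** *If $V^r=\mathbb F_q^P$ and $\lambda(A)>0$, then $\lambda(AV)\ge\lambda(A)^{1-1/r}$.*

The proof is in Appendix B.

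**Lemma 5.** *The code (3) has the uniformity property. With any query code, Algorithm 1 is $t$-covert.*

*Proof.* Suppose uniformity fails. Then the linear map $\omega\mapsto(\mathrm{Tr}\,\omega(z))_z$ is not onto on some set of $t$ servers. Hence there is a nonempty $P\subseteq\mathbb F_q$ with $|P|\le t$ and $\mathrm{Tr}\sum_{z\in P}\omega(z)=0$ for all $\omega\in\Omega$. Since $\Omega$ is closed under scalar multiplication by $\mathbb F_q$,
$$\sum_{z\in P}\omega(z)=0\qquad\text{for all }\omega\in\Omega.\tag{4}$$

Call $0\le e<2^w$ *admissible* if its binary ones are at least $\ell$ positions apart. For $0\le j<2m$, define
$$V_j=\mathrm{span}\big\{z^{e\,2^{j(w+\ell)}}\big|_P:\ e\text{ admissible}\big\}.$$

Every $e<2^w$ is a sum of $r$ admissible integers, obtained by grouping its ones according to their positions modulo $\ell$. So $V_j^r$ contains every polynomial of degree below $2^w$ in $z^{2^{j(w+\ell)}}$. This function of $z$ is injective, and $|P|\le2^w$. Interpolation gives $V_j^r=\mathbb F_q^P$.

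Let $A=V_0\cdots V_{m-1}$ and $A'=V_m\cdots V_{2m-1}$. The space of constants has $\lambda\ge2^{-w}$. Applying Lemma 4 $m$ times gives
$$\lambda(A),\ \lambda(A')\ \ge\ 2^{-w(1-1/r)^m}\ \ge\ 2^{-1/2}.$$
Hence $\dim A+\dim A'>|P|$.

On the other hand, take one defining monomial from each $V_j$ and multiply them. The exponent of the product is spaced, and its top $3\ell$ bits are zero, so it belongs to $E$. Thus $AA'\subseteq\Omega|_P$. By (4), $A$ and $A'$ are orthogonal under the nondegenerate form $\sum_{z\in P}u(z)u'(z)$. This forces $\dim A+\dim A'\le|P|$, a contradiction.

For the second claim, fix $t$ servers and condition on all the messages. Each coordinate of the queries, in each repetition, uses its own independent mask. By uniformity, all query bits sent to these servers are independent and uniform. Their query–answer pairs are therefore independent random examples. ∎

**Lemma 6.** *There is a query code with $k\le\kappa(t,\tau)$ for which Algorithm 1 runs in time $\mathrm{poly}(n,k,\log(1/\delta))$.*

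*Proof.* For the code (3), we have $m\le r\log(4w)$ and $r(w+\ell)\le2\ell w$. Hence
$$\log k=\mu\le4\ell w\log(4w)+4\ell=O\big(\log(2/\tau)\log t\log\log t\big).$$
Appendix C gives a second query code, with $\log k=O(\tau^{-2}\log t)$. We use the one with fewer servers. For both codes, $1/\tau$, $b$, $\Lambda$, and the encoding and decoding times are at most $\mathrm{poly}(k)$. The algorithm performs $2nR$ repetitions, each with at most $4\Lambda$ candidates. ∎

The queries never depend on the answers, so Theorem 1 follows. Boosting gives the following consequence, proved in Appendix D. Write $\mathrm{err}(h)=\Pr[h(x)\ne y]$ for a random example $(x,y)$.

**Corollary 1.** *Let $B\ge1$, $\varepsilon\in(0,1)$ and $\kappa=\kappa(t,\varepsilon/(2B+1))$. There is a non-adaptive $t$-covert learner, using at most $\kappa$ servers and time $\mathrm{poly}(n,\kappa,\log(1/\delta))$, whose output $h$ satisfies the following with probability at least $1-\delta$.*

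1. *For any oracle, $\mathrm{err}(h)\le\mathrm{err}(h^*)+\varepsilon$ for every $h^*$ that is a parity or a decision tree with at most $B$ leaves.*
2. *If the oracle is a DNF with at most $B$ terms, then $\mathrm{err}(h)\le\varepsilon$.*

## V. Conclusion

Covertness against $t$ colluding servers does not require a cost exponential in $t$. Coded queries, decoded jointly, give a cost that is polynomial in $t$ for each fixed threshold and quasi-polynomial in general. For linear schemes, the hardness of LPN makes additional servers necessary for this gain.

Two questions remain. The first is whether time $\mathrm{poly}(n,t,1/\tau)$ is achievable. The second is how many servers are needed, between the order $t/\tau$ of Lemma 1 and the $\kappa(t,\tau)$ of Theorem 1.

## Appendix

### A. Proof of Lemma 1

Assume that (2) fails. The oracle $\tau\chi_s$ can be realized as follows. Place each query index in a set $S$ independently with probability $2\tau$. Answer the queries in $S$ using the oracle $\frac12\chi_s$, and answer the others with fair coins.

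Fix the rows $u_i$, and let $d(S)=|S|-\mathrm{rank}\{u_i:i\in S\}$. Adding an index $i$ to $S$ increases $d$ by one if $u_i$ lies in the span of the rows in $S$, and leaves it unchanged otherwise. This increment is nondecreasing in $S$.

Let $I$ be the set of indices of one server, and fix a set $J$ disjoint from $I$. Adding the indices of $I$ one at a time gives
$$\mathbb E\,d(J\cup(S\cap I))-d(J)\le2\tau\,\big(d(J\cup I)-d(J)\big).$$
So $\mathbb E\,d(S)$ does not decrease if we instead include all of $I$ with probability $2\tau$, and none of it otherwise.

Make this replacement for each server in turn. The resulting set is the union of the index sets of $\mathrm{Bin}(k,2\tau)$ servers, and $d$ vanishes on any $t$ servers. Therefore, for the original $S$,
$$\Pr[d(S)>0]\le\mathbb E\,d(S)\le Q\Pr[\mathrm{Bin}(k,2\tau)>t]\le1/3.$$

The LPN algorithm draws the rows, the offsets and $S$, and gives up if $d(S)>0$. Otherwise, it takes LPN examples $(x_i,y_i)$ for $i\in S$. By Gaussian elimination, it samples $U$ uniformly subject to $v_i+u_iU=x_i$ for all $i\in S$. It answers the remaining queries with fair coins and runs the learner.

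When $d(S)=0$, the vectors $v_i+u_iU$, $i\in S$, are independent and uniform in a real run. The simulation therefore has exactly the real conditional distribution. It succeeds with probability at least $2/3-1/3$. ∎

### B. Proof of Lemma 4

Fix $\lambda\in(0,1]$. We prove by induction on $|P|$ that $\lambda(A)\ge\lambda$ and $V^r=\mathbb F_q^P$ imply
$$\dim(AV)\ge\lambda^{1-1/r}|P|.\tag{5}$$
For empty $P$, (5) is trivial. Both hypotheses pass to subsets of $P$, and restriction commutes with products. Thus (5) implies the lemma.

Choose a nonzero subspace $X\subseteq A$ that minimizes $K=\dim(XV)/\dim X$. Following [17], we first show that every subspace $Z$ satisfies
$$\dim(ZXV)\le K\dim(ZX).\tag{6}$$

This is clear for $Z=0$. Suppose it holds for $Z'$, and let $Z=Z'+\mathrm{span}(u)$. Put $Y=\{x\in X:ux\in Z'X\}$. Multiplication by $u$ maps $X$ onto $ZX/Z'X$ with kernel $Y$, so
$$\dim(ZX)-\dim(Z'X)=\dim X-\dim Y.$$
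It also maps $XV$ onto $ZXV/Z'XV$, with a kernel containing $YV$. The minimality of $K$ gives $\dim(YV)\ge K\dim Y$, so
$$\dim(ZXV)-\dim(Z'XV)\le\dim(XV)-\dim(YV)\le K(\dim X-\dim Y).$$
These two displays prove (6) by induction on $\dim Z$.

Applying (6) with $Z=V^j$ for $0\le j<r$, where $V^0$ is the space of constants, gives $\dim(XV^r)\le K^r\dim X$. Let $S$ be the union of the supports of the members of $X$. Since $V^r=\mathbb F_q^P$, the space $XV^r$ consists of all functions supported on $S$. Hence
$$1\le|S|\le K^r\dim X.$$

If $K\ge\lambda^{-1/r}$, then $\dim(AV)\ge K\dim A\ge\lambda^{1-1/r}|P|$, as required. Otherwise,
$$\dim(XV)=K\dim X\ge K^{1-r}|S|\ge\lambda^{1-1/r}|S|.$$
Consider the restriction of $AV$ to $P\setminus S$. Its kernel contains $XV$. By the induction hypothesis, its image has dimension at least $\lambda^{1-1/r}|P\setminus S|$. Adding the two bounds gives (5). ∎

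### C. A Query Code with $t^{O(1/\tau^2)}$ Servers

This code is a binary image of a Reed–Solomon code, as in [12]. We verify the properties that Definition 2 requires.

Let $\theta=1/\lceil2/\tau\rceil$, so that $\tau/3\le\theta\le\tau/2$, and let $D=t+2$. Let $\mu\ge16$ be the least integer with $G:=(1+\theta^2)^\mu\ge32D$. Then $\mu=O(\tau^{-2}\log t)$. Set $k=q=2^\mu$ and $b=\mu$.

A message is a triple $\alpha\in\mathbb F_q^3$, and a mask is a polynomial $\omega$ of degree below $t$. Block $z$ of the codeword is the expansion, in a fixed $\mathbb F_2$-basis, of
$$p(z)=\omega(z)+\alpha^{(0)}z^t+\alpha^{(1)}z^{t+1}+\alpha^{(2)}z^{t+2}.$$
Uniformity follows from polynomial interpolation.

To decode, apply Fact 1 with $M=\lfloor W\rfloor$, where
$$W(z,\beta)=\prod_{i=1}^\mu\big(1+\theta y_{z,i}(-1)^{\beta_i}\big),$$
and return the coefficients of $z^t,z^{t+1},z^{t+2}$ in each polynomial found. Since $\sum_\beta W(z,\beta)^2=qG$, we have $N\le2q^2G$. Also $G/q\le(5/8)^{16}<1/64$. The list size is therefore at most $q\sqrt G\le\sqrt{|\mathcal H|}/8$.

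Under the hypotheses of the decoding property, the variables $W(z,p(z))=\prod_i(1+\theta\xi_{z,i})$ are pairwise independent. They have mean at least $G$ and lie in $[0,(1+\theta)^\mu]$. Since $(1+\theta)^2\le\frac32(1+\theta^2)^2$, Chebyshev's inequality shows that their average falls below $G/2$ with probability at most
$$\frac{4(1+\theta)^{2\mu}}{qG^2}\le4(3/4)^{16}<\frac18.$$
Outside this event,
$$\sum_zM(z,p(z))\ge q(G/2-1)>qG/4\ge q\sqrt{2DG}\ge\sqrt{DN},$$
so $p$ is found. ∎

### D. Proof of Corollary 1

We use the boosting potential of Kalai and Kanade [20]. Put $\tau=\varepsilon/(2B+1)$. Let $\phi(u)=1-u$ for $u\le0$, and $\phi(u)=e^{-u}$ for $u>0$. The learner maintains a real function $F$, initially zero, and the hypothesis $h=\mathrm{sign}F$, with $\mathrm{sign}(0)=1$. Define
$$\Phi(F)=\mathbb E\,\phi(yF(x)),\qquad W=\min\{1,e^{-yF(x)}\},\qquad g(x)=\mathbb E[Wy\mid x].$$

An answer from $f$ becomes an answer from $g$ if it is kept with probability $W$ and replaced by a fair coin otherwise. Since $\phi'$ is 1-Lipschitz, every $\pm1$-valued $\psi$ with $\mathbb E[g\psi]\ge\tau/2$ satisfies
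$$\Phi(F+\tfrac\tau2\psi)\le\Phi(F)-\tau^2/8.\tag{7}$$

We claim that if $h$ misses its guarantee, then $\mathbb E[g\psi]\ge\tau$ for $\psi=-h$ or for some $\psi=\pm\chi_s$. Note that $W=1$ whenever $h(x)\ne y$.

In case 1, we have $y(h^*-h)\le0$ whenever $h(x)=y$. Hence
$$\mathbb E[g(h^*-h)]\ge\mathbb E[y(h^*-h)]=2(\mathrm{err}(h)-\mathrm{err}(h^*))>2\varepsilon.$$
Either $\mathbb E[-gh]>\varepsilon$ or $\mathbb E[gh^*]>\varepsilon$. In the latter case some $s$ has $|\hat g(s)|>\varepsilon/B$, by Fact 2 for trees and trivially for parities.

In case 2, we have $\mathbb EW\ge\mathrm{err}(h)>\varepsilon$. Fact 3, applied to the distribution proportional to $W$, gives an $s$ with $|\hat g(s)|\ge\tau$. This proves the claim.

In each round, run Algorithm 1 on $g$. Then use a fixed number of fresh uniform queries to estimate $\mathbb E[g\psi]$ within $\tau/4$, for $\psi=-h$ and for $\psi=\pm\chi_s$ with $s$ in the list. If some estimate is at least $3\tau/4$, add $\frac\tau2\psi$ to $F$. Otherwise, output $h$, which meets its guarantee by the claim.

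Since $\Phi(0)=1$ and $\Phi\ge0$, inequality (7) allows at most $8/\tau^2$ updates. We therefore run at most $\lfloor8/\tau^2\rfloor+1$ rounds, and divide the failure probability $\delta$ among them.

Only the learner's private relabeling of answers depends on $F$. The queries for all rounds can thus be drawn independently and sent in advance. By Lemma 5, the whole procedure is $t$-covert. ∎
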